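\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{myDefn}{Definition}[section]
\newtheorem{myProp}[myDefn]{Proposition}
\newtheorem{myRem}[myDefn]{Remark}
\newtheorem{myLem}[myDefn]{Lemma}
\newtheorem{myTheorem}[myDefn]{Theorem}

\def\R{\mathbb{R}}
\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\VV{\mathrm{V}}
\def\KK{\mathcal{K}}
\def\dn{\partial_{\mathrm{n}}}
\def\GD{\Gamma_{\mathrm{D}}}
\def\GN{\Gamma_{\mathrm{N}}}
\def\GT{\Gamma_{\mathrm{T}}}
\def\SN{\Gamma_{\mathrm{S_N}}}
\def\SD{\Gamma_{\mathrm{S_D}}}
\def\Sm{\Gamma_{\mathrm{S-}}}
\def\Spl{\Gamma_{\mathrm{S+}}}
\newcommand{\dual}[2]{\langle #1 , #2 \rangle}

\title{A Short Proof of the Sensitivity Theorem for a Scalar Tresca Problem with Perturbed Friction Threshold}
\author{Claude}
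\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Bourdin, Caubet and Jacob de Cordemoy on a scalar Tresca friction problem whose source term, Neumann datum and friction threshold depend on a parameter. The theorem states that, under a twice epi-differentiability hypothesis, the solution is differentiable and its derivative solves a Signorini problem. We keep its hypotheses and its conclusion. The proof tests the variational inequality once, shrinks the error into the unit ball by convexity, and takes one weak limit. It needs neither Attouch's theorem, nor proto-differentiability, nor an a priori bound on the difference quotients. Finally an example shows that the twice epi-differentiability hypothesis cannot be deleted.
\end{abstract}

\textbf{Keywords:} Tresca's friction law, Signorini conditions, variational inequalities, sensitivity analysis, Mosco convergence.

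\medskip

\textbf{AMS Classification:} 49Q12, 49J40, 74M15.

\section{Introduction}

\paragraph{Mechanical context and motivations.}
Under Tresca's law, a body sticks to its support while the friction force stays below a given threshold, and may slide once the threshold is reached. In order to optimize such a system one has to differentiate its state with respect to the data, although the law is nonsmooth. This question goes back at least to Soko{\l}owski~\cite{SOK}. In a scalar model, Adly, Bourdin and Caubet~\cite{ABC} treated perturbations of the source term. Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ} then let all the data vary, in the problem
\begin{equation}\label{TP}\tag{TP$_t$}
\arraycolsep=2pt
\left\{
\begin{array}{rcll}
-\Delta u_t&=&f_t&\text{ in }\Omega,\\
u_t&=&0&\text{ on }\GD,\\
\dn u_t&=&k_t&\text{ on }\GN,\\
|\dn u_t|\le g_t\text{ and }u_t\dn u_t+g_t|u_t|&=&0&\text{ on }\GT,
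\end{array}
\right.
\end{equation}
where $t\ge0$. Their main theorem identifies the derivative of $t\mapsto u_t$ at $t=0$ as the solution to a Signorini problem.

\paragraph{Objectives and methodology.}
Our objective is to prove that theorem from first principles. The proof in~\cite{BCJ} describes the subdifferential of the friction functional through an auxiliary boundary value problem, using the spaces $\HH^{\pm1/2}_{00}$ and Lebesgue points. It then obtains the differentiability from an abstract theorem of Adly and Bourdin~\cite{AB}, which rests on convergent supporting hyperplanes, Attouch's theorem~\cite{ATT} and proto-derivatives of set-valued maps. The same methodology is followed for linear elasticity in~\cite{BCJ2}.

The closest elementary argument that we know is due to Christof and Wachsmuth~\cite[Theorem~2.13]{CW}. Starting from the bound $\|u_t-u_0\|=O(t)$, they extract a weak limit of the difference quotients, identify it by means of a recovery sequence for each test function, and then show that the norms converge. Their theorem concerns a functional independent of $t$, although the method has been used with a variable coefficient in~\cite{CM}. In~\cite{BCJ} the threshold $g_t$ is only differentiable pointwise, so the usual stability estimate does not supply the initial bound (see Remark~\ref{nobound}).

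We replace these three stages (boundedness, identification, strong convergence) by a single inequality. We start from the Signorini solution, take one recovery sequence for it, and call $e_t$ the gap between this sequence and $(u_t-u_0)/t$. The variational inequality, rescaled as in~\cite[Lemma~2.4]{CW}, bounds $\|e_t\|^2$ by a concave function of $e_t$. We may therefore pass to $e_t/(1+\|e_t\|)$, which is bounded by construction. This device is borrowed from the statistics of convex M-estimators (see, e.g.,~\cite{HP,VDG}). The principle behind the argument, that Mosco convergence implies convergence of proximal points, is classical~\cite[Chapter~3]{ATT}. It is not invoked here, since the device proves what we need in a few lines. As for the subdifferential, all that is required is one multiplier, which comes from the Hahn--Banach theorem in the usual way (see, e.g.,~\cite{DL,GLO}).

\paragraph{Main result.}
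Theorem~\ref{main} below is~\cite[Theorem~3.21]{BCJ}, in every dimension and with convergence in the $\HH^1$-norm. No result of~\cite{AB,ABC,BCJ,CW} enters the proof. Besides the trace and Poincar\'e inequalities, it uses the Riesz and Hahn--Banach theorems, the weak compactness of balls in a Hilbert space, and the well-posedness of convex variational inequalities.

\paragraph{Organization of the paper.}
Section~\ref{notions} fixes the definitions. Section~\ref{result} contains the whole proof, which consists of two short lemmas and the argument just described. Appendix~\ref{app}, on which the proof does not depend, gives a sufficient condition for the twice epi-differentiability hypothesis and an example where it fails.

\section{Notions from Convex Analysis and Functional Framework}\label{notions}

\subsection{Notions from Convex Analysis}
Let $(\mathcal H,\dual{\cdot}{\cdot})$ be a real Hilbert space. We write $\mathrm I_C$ for the function equal to $0$ on a set $C$ and to $+\infty$ elsewhere. Mosco convergence of epigraphs is used in its usual sequential form.

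\begin{myDefn}[Mosco epi-convergence]
A family $(\phi_t)_{t>0}$ of extended-real-valued functions on $\mathcal H$ \emph{Mosco epi-converges} to $\phi$ if, for every sequence $t_n\to0^+$ and every $x\in\mathcal H$,
\begin{enumerate}[label=\textup{(M\arabic*)},leftmargin=*]
\item\label{M1} some sequence $x_n\to x$, called a \emph{recovery sequence}, satisfies $\limsup\phi_{t_n}(x_n)\le\phi(x)$;
\item\label{M2} every sequence $x_n\rightharpoonup x$ satisfies $\liminf\phi_{t_n}(x_n)\ge\phi(x)$.
\end{enumerate}
\end{myDefn}

\begin{myDefn}[Twice epi-differentiability with a parameter~\cite{AB}]
Let $\Phi:\R^+\times\mathcal H\to\R$ be convex and continuous in its second variable, and let $y$ be a subgradient of $\Phi(0,\cdot)$ at $x$. One calls $\Phi$ \emph{twice epi-differentiable} at $x$ for $y$ when the functions
$$
\Delta_t^2\Phi(x|y):z\longmapsto\frac{\Phi(t,x+tz)-\Phi(t,x)-t\dual{y}{z}}{t^2}
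$$
Mosco epi-converge. Their limit is written $\mathrm D_e^2\Phi(x|y)$.
\end{myDefn}

The following classical fact~\cite{MOR} only serves to define the solutions.

\begin{myProp}\label{wellposed}
Let $\phi:\mathcal H\to\R\cup\{+\infty\}$ be proper, lower semi-continuous and convex, and let $F\in\mathcal H$. Exactly one $u\in\mathcal H$, denoted by $\mathrm{prox}_\phi(F)$, satisfies $\phi(u)<+\infty$ and
$$
\dual{F-u}{y}\le\phi(u+y)-\phi(u),\qquad\forall y\in\mathcal H.
$$
\end{myProp}

\subsection{Functional Framework}
The setting is that of~\cite{BCJ}. The set $\Omega\subset\R^d$, $d\ge1$, is a bounded connected Lipschitz domain. Its boundary $\Gamma$ is partitioned into measurable sets $\GD$, $\GN$, $\GT$, the first and the last of positive measure, and almost every point of $\GT$ is interior to $\GT$ in $\Gamma$. We work in the Hilbert space
$$
\VV:=\{v\in\HH^1(\Omega)\mid v=0\text{ a.e.\ on }\GD\},\qquad\dual{u}{v}:=\int_\Omega\nabla u\cdot\nabla v,
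$$
whose norm $\|\cdot\|$ is equivalent to the $\HH^1$-norm. The trace is continuous from $\VV$ to $\LL^2(\Gamma)$.

Normal derivatives are understood through Green's formula: for $u\in\VV$ with $\Delta u\in\LL^2(\Omega)$, we write $\dn u$ for a function of $\LL^2(\GN\cup\GT)$, if there is one, such that
\begin{equation}\label{green}
\dual{u}{v}+\int_\Omega v\,\Delta u=\int_{\GN\cup\GT}v\,\dn u,\qquad\forall v\in\VV.
\end{equation}
This determines $\dn u$ a.e.\ on $\GT$, because $\VV$ contains all smooth functions whose support meets $\Gamma$ only in the interior of $\GT$.

\section{Main Result}\label{result}
For each $t\ge0$ we are given $f_t\in\LL^2(\Omega)$, $k_t\in\LL^2(\GN)$ and $g_t\in\LL^2(\GT)$, with $g_t>0$ a.e.

\subsection{Three Boundary Value Problems}

\subsubsection{The Dirichlet--Neumann Problem}
By the Riesz theorem, the identity
\begin{equation}\label{DN}
\dual{F(f,k)}{v}=\int_\Omega fv+\int_{\GN}kv,\qquad\forall v\in\VV,
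\end{equation}
defines a continuous linear map $F:\LL^2(\Omega)\times\LL^2(\GN)\to\VV$. We set $F_t:=F(f_t,k_t)$.

\subsubsection{The Tresca Friction Problem}
The friction functional is $\Phi(t,v):=\int_{\GT}g_t|v|$. The solution to~\eqref{TP} is the unique $u_t\in\VV$ such that
\begin{equation}\label{VI}
\dual{F_t-u_t}{y}\le\Phi(t,u_t+y)-\Phi(t,u_t),\qquad\forall y\in\VV.
\end{equation}

\begin{myLem}\label{multiplier}
There is $q\in\LL^\infty(\GT)$, with $|q|\le1$ and $qu_0=|u_0|$ a.e., such that
\begin{equation}\label{eqq}
\dual{F_0-u_0}{y}=\int_{\GT}g_0qy,\qquad\forall y\in\VV.
\end{equation}
Moreover $\dn(F_0-u_0)=-\dn u_0=g_0q$ a.e.\ on $\GT$.
\end{myLem}
\begin{proof}
Inequality~\eqref{VI} at $t=0$, applied to $\pm y$, gives $|\dual{F_0-u_0}{y}|\le\|g_0y\|_{\LL^1(\GT)}$. Hence $g_0y_{|\GT}\mapsto\dual{F_0-u_0}{y}$ is a well-defined linear form of norm at most $1$ on a subspace of $\LL^1(\GT)$. The Hahn--Banach theorem yields~\eqref{eqq} with $|q|\le1$. Taking $y=-u_0$ in~\eqref{VI} now gives $\int_{\GT}g_0(|u_0|-qu_0)\le0$. The integrand is nonnegative, so $qu_0=|u_0|$ a.e.

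Compactly supported test functions in~\eqref{DN} and~\eqref{eqq} give $-\Delta F_0=f_0$ and $\Delta(F_0-u_0)=0$. These two identities are therefore instances of~\eqref{green}, with $\dn F_0=0$ and $\dn(F_0-u_0)=g_0q$ on $\GT$.
\end{proof}

\begin{myRem}
The same proof works for every $t$, so $u_t$ satisfies the boundary conditions of~\eqref{TP} a.e. Conversely, these conditions give $-y\,\dn u_t\le g_t(|u_t+y|-|u_t|)$ on $\GT$, so that a strong solution satisfies~\eqref{VI} by~\eqref{green}. Thus weak and strong solutions coincide.
\end{myRem}

\subsubsection{The Signorini Problem}
Up to a null set, $\GT$ is the disjoint union of its subsets
\begin{align*}
\SN&:=\{u_0\ne0\},&\SD&:=\{u_0=0,\ |\dn u_0|<g_0\},\\
\Sm&:=\{u_0=0,\ \dn u_0=g_0\},&\Spl&:=\{u_0=0,\ \dn u_0=-g_0\}.
\end{align*}
For $f\in\LL^2(\Omega)$, $k\in\LL^2(\GN)$ and $h\in\LL^2(\GT)$, consider
\begin{equation}\label{SP}\tag{SP}
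\arraycolsep=2pt
\left\{
\begin{array}{rcll}
-\Delta w&=&f&\text{ in }\Omega,\\
w&=&0&\text{ on }\GD\cup\SD,\\
\dn w&=&k&\text{ on }\GN,\\
\dn w&=&h&\text{ on }\SN,\\
w\le0,\ \dn w\le h\text{ and }w(\dn w-h)&=&0&\text{ on }\Sm,\\
w\ge0,\ \dn w\ge h\text{ and }w(\dn w-h)&=&0&\text{ on }\Spl.
\end{array}
\right.
\end{equation}
Let $\KK$ be the closed convex cone of those $v\in\VV$ that satisfy, almost everywhere, $v=0$ on $\SD$, $v\le0$ on $\Sm$ and $v\ge0$ on $\Spl$. On these three sets one has $|q|<1$, $q=-1$ and $q=1$ respectively, so
\begin{equation}\label{cone}
\KK=\{v\in\VV\mid |v|=qv\text{ a.e.\ on }\GT\cap\{u_0=0\}\}.
\end{equation}

\begin{myDefn}[Weak solution to the Signorini problem]\label{weakSP}
We call $w\in\KK$ a weak solution to~\eqref{SP} if
$$
\dual{w}{v-w}\ge\int_\Omega f(v-w)+\int_{\GN}k(v-w)+\int_{\GT}h(v-w),\qquad\forall v\in\KK.
$$
\end{myDefn}

There is exactly one weak solution, by Proposition~\ref{wellposed} applied to $F(f,k)$ and $\phi(v)=\mathrm I_\KK(v)-\int_{\GT}hv$.

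\subsection{Sensitivity Analysis of the Tresca Friction Problem}

\subsubsection{Twice Epi-Differentiability of the Integrand}
The last hypothesis of the theorem is expressed through the integrand $G(s)(t,x):=g_t(s)|x|$, where $s\in\GT$ and $x\in\R$. The next lemma makes it explicit. We omit the argument $s$ from $u_0$, $q$ and $g_t$.

\begin{myLem}\label{scalar}
Suppose that $t\mapsto g_t(s)\in\R^+$ has a derivative $g_0'(s)$ at $t=0$ for a.e.\ $s\in\GT$. Then, for a.e.\ $s\in\GT$, $G(s)$ is twice epi-differentiable at $u_0$ for $g_0q$, and
$$
\mathrm D_e^2G(s)(u_0|g_0q)(z)=
\begin{cases}
g_0'qz&\text{if }u_0\ne0\text{ or }|z|=qz,\\
+\infty&\text{otherwise.}
\end{cases}
$$
\end{myLem}
\begin{proof}
Since $|u_0|=qu_0$,
\begin{equation}\label{split}
\Delta_t^2G(s)(u_0|g_0q)(\zeta)=g_t\,\frac{|u_0+t\zeta|-q(u_0+t\zeta)}{t^2}+\frac{g_t-g_0}{t}\,q\zeta .
\end{equation}
Let $t\to0^+$ and $\zeta\to z$. The second term tends to $g_0'qz$ and the first is nonnegative. If $u_0\ne0$ or $|z|=qz$, the first term vanishes for $\zeta=z$ and $t$ small. Otherwise it equals $g_t(|\zeta|-q\zeta)/t$, which tends to $+\infty$. This gives~\ref{M1} and~\ref{M2} in both cases.
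\end{proof}

\subsubsection{The Derivative of the Solution}

\begin{myTheorem}[Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ}]\label{main}
Suppose that
\begin{enumerate}
\item\label{H1} $t\mapsto f_t\in\LL^2(\Omega)$ has a derivative $f_0'$ at $t=0$;
\item\label{H2} $t\mapsto k_t\in\LL^2(\GN)$ has a derivative $k_0'$ at $t=0$;
\item\label{H3} for a.e.\ $s\in\GT$, $t\mapsto g_t(s)\in\R^+$ has a derivative $g_0'(s)$ at $t=0$, and $g_0'\in\LL^2(\GT)$;
\item\label{H4} $\Phi$ is twice epi-differentiable at $u_0$ for $F_0-u_0$ and, for all $v\in\VV$,
$$
\mathrm D_e^2\Phi(u_0|F_0-u_0)(v)=\int_{\GT}\mathrm D_e^2G(s)\big(u_0(s)|\dn(F_0-u_0)(s)\big)(v(s))\,\mathrm ds.
$$
\end{enumerate}
Then $t\in\R^+\mapsto u_t\in\VV$ has a derivative at $t=0$. It is the unique weak solution $w$ to~\eqref{SP} with data $f=f_0'$, $k=k_0'$ and $h=g_0'\,\dn u_0/g_0$.
\end{myTheorem}

\begin{myRem}\label{nobound}
The usual stability estimate bounds $\|u_t-u_0\|$ by a multiple of $\|F_t-F_0\|+\|g_t-g_0\|_{\LL^2(\GT)}$, and the hypotheses do not control the last term. For instance, take $d\ge2$, $f_t=0$, $k_t=0$, $g_0=1$ and $g_t=1+\mathbf 1_{B_t}/|B_t|$, where $B_t$ is the ball of $\Gamma$ of radius $t$ about an interior point of $\GT$. Then $g_0'=0$ a.e., and the quotients $v\mapsto t^{-1}\int_{\GT}g_t|v|$ Mosco epi-converge to the indicator function of $\{v=0\text{ on }\GT\}$. All four hypotheses hold, yet $\|g_t-g_0\|_{\LL^2(\GT)}\to+\infty$.
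\end{myRem}

\begin{proof}[Proof of Theorem~\ref{main}]
The functions $\Psi_t:=\Delta_t^2\Phi(u_0|F_0-u_0)$ are finite and convex on $\VV$. In view of Lemmas~\ref{multiplier} and~\ref{scalar} and of~\eqref{cone}, Hypothesis~\ref{H4} says that they Mosco epi-converge to
$$
\Psi(v):=\mathrm I_\KK(v)+\int_{\GT}g_0'qv .
$$
By Hypotheses~\ref{H1} and~\ref{H2}, $p_t:=(F_t-F_0)/t$ tends to $p:=F(f_0',k_0')$ in $\VV$. Since $h=-g_0'q\in\LL^2(\GT)$, Definition~\ref{weakSP} says that $\Psi(w)$ is finite and
\begin{equation}\label{limit}
\dual{p-w}{y}+\Psi(w)-\Psi(w+y)\le0,\qquad\forall y\in\VV.
\end{equation}

Let $t$ run through an arbitrary sequence tending to $0^+$. By~\ref{M1} there are $z_t\to w$ with $\limsup\Psi_t(z_t)\le\Psi(w)$. Define $e_t\in\VV$ by
$$
u_t=u_0+t(z_t+e_t).
$$
As the sequence is arbitrary, it suffices to show that $e_t\to0$ along a subsequence.

The choice $y=-te_t$ in~\eqref{VI} gives
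$$
\Phi(t,u_t)-\Phi(t,u_0+tz_t)\le t\dual{F_t-u_t}{e_t}.
$$
Subtract $t\dual{F_0-u_0}{e_t}$ from both sides and divide by $t^2$. The left-hand side becomes $\Psi_t(z_t+e_t)-\Psi_t(z_t)$ and the right-hand side becomes $\dual{p_t-z_t-e_t}{e_t}$. Thus
\begin{equation}\label{key}
\|e_t\|^2\le\dual{p_t-z_t}{e_t}+\Psi_t(z_t)-\Psi_t(z_t+e_t).
\end{equation}
As a function of $e_t$, the right-hand side is concave and vanishes at the origin. Hence $y_t:=e_t/(1+\|e_t\|)$ satisfies
$$
\frac{\|e_t\|^2}{1+\|e_t\|}\le\dual{p_t-z_t}{y_t}+\Psi_t(z_t)-\Psi_t(z_t+y_t).
$$
Since $\|y_t\|\le1$, we have $y_t\rightharpoonup y$ along a subsequence, for some $y\in\VV$. Then $z_t+y_t\rightharpoonup w+y$, while $p_t-z_t\to p-w$ strongly. By the choice of $z_t$, by~\ref{M2} and by~\eqref{limit},
$$
\limsup\frac{\|e_t\|^2}{1+\|e_t\|}\le\dual{p-w}{y}+\Psi(w)-\Psi(w+y)\le0
$$
along this subsequence. Therefore $e_t\to0$ along it, as required.
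\end{proof}

Note that~\eqref{limit} is also the formula $u_0'=\mathrm{prox}_{\mathrm D_e^2\Phi(u_0|F_0-u_0)}(F_0')$ given in~\cite{BCJ}.

\section{Conclusions}
The theorem of~\cite{BCJ} follows from the single estimate~\eqref{key}. After the error has been shrunk into the unit ball, one weak limit gives both the strong convergence of the difference quotients and the Signorini problem solved by their limit. Condition~\ref{M1} is needed at only one point of $\VV$, the Signorini solution itself.

\appendix
\section{On the Twice Epi-Differentiability Hypothesis}\label{app}
We keep the notations $\Psi_t$ and $\Psi$. Integrating~\eqref{split} and using~\eqref{eqq} gives
\begin{equation}\label{splitV}
\Psi_t(v)=R_t(v)+\int_{\GT}\frac{g_t-g_0}{t}\,qv,
\end{equation}
where $R_t(v):=t^{-2}\int_{\GT}g_t\big(|u_0+tv|-q(u_0+tv)\big)\ge0$.

\subsection{A Sufficient Condition}
We use the truncation of~\cite[Appendix~A]{BCJ}, and replace the dilatation employed there by a cut-off of the kind familiar from capacity theory.

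\begin{myProp}
In addition to Hypothesis~\ref{H3}, suppose that $t\mapsto g_t\in\LL^2(\GT)$ is differentiable at $t=0$. Suppose also that, for small $c>0$, there is $\eta_c\in\HH^1(\Omega)$ with $0\le\eta_c\le1$ and $\eta_c=1$ a.e.\ on $\GT\cap\{0<|u_0|<c\}$, and that $\|\eta_c\|_{\HH^1(\Omega)}\to0$ as $c\to0^+$. Then Hypothesis~\ref{H4} holds.
\end{myProp}
\begin{proof}
Let $t\to0^+$ along a sequence and let $v_t\rightharpoonup v$ in $\VV$. The traces converge in $\LL^2(\Gamma)$ by compactness, so the last term of~\eqref{splitV}, evaluated at $v_t$, tends to $\int_{\GT}g_0'qv$. If $v\notin\KK$, then
$$
tR_t(v_t)\ge\int_{\GT\cap\{u_0=0\}}g_t(|v_t|-qv_t)\longrightarrow\int_{\GT\cap\{u_0=0\}}g_0(|v|-qv)>0 .
$$
Together with $R_t\ge0$, this proves~\ref{M2}.

For~\ref{M1} we may assume $v\in\KK$. Put $\eta:=\eta_{\sqrt t}$, $m:=\big(\sqrt t+\|\eta\|_{\HH^1(\Omega)}^{1/2}\big)^{-1}$ and
$$
v_t:=(1-\eta)\max(-m,\min(v,m))\in\VV .
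$$
Then $m\to+\infty$ and
$$
\|v_t-v\|\le\|\mathbf 1_{\{|v|>m\}}\nabla v\|_{\LL^2(\Omega)}+\|\eta\nabla v\|_{\LL^2(\Omega)}+m\|\nabla\eta\|_{\LL^2(\Omega)}\longrightarrow0,
$$
by dominated convergence for the first two terms and by the choice of $m$ for the third. On $\GT$ we have $|v_t|=qv_t$ where $u_0=0$, $v_t=0$ where $0<|u_0|<\sqrt t$, and $|tv_t|\le\sqrt t\le|u_0|$ elsewhere. Hence $R_t(v_t)=0$ and $\Psi_t(v_t)\to\Psi(v)$.
\end{proof}

This covers the three configurations worked out in~\cite[Appendix~A]{BCJ}. In the first two, $\GT\cap\{0<|u_0|<c\}$ is negligible for small $c$, and one takes $\eta_c=0$. In the third, $d=2$ and this set concentrates at the two ends of an arc, so logarithmic cut-offs around these two points are suitable.

\subsection{An Example where the Hypothesis Fails}
Whether the interchange of limit and integral in Hypothesis~\ref{H4} is always valid is left open in~\cite[Remark~3.22]{BCJ}. It is not, even for smooth data. We let $u_0$ vanish on a null set of positive capacity, an obstruction that Christof and Wachsmuth~\cite[Theorem~3.1]{CW2} used to disprove polyhedricity.

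Let $\Omega=(0,1)^2$. Let $\GT$ be its bottom side, identified with $[0,1]$, let $\GD$ be its top side, and let $\GN$ be the rest of $\Gamma$. Let $E=\bigcap_nE_n$ be the middle-third Cantor set, where $E_n$ consists of $2^n$ intervals of length $3^{-n}$. Choose a smooth $\varphi\ge0$ on $\R$ whose zero set is $E$, and put
$$
U(x_1,x_2):=(1-x_2^2)\varphi(x_1)+x_2(1-x_2),
$$
$$
f_t:=-\Delta U-2t,\qquad k_t:=\dn U,\qquad g_t:=1 .
$$
Hypotheses~\ref{H1}--\ref{H3} hold. On $\GT$ one has $\dn U=-1$ and $U=\varphi>0$ a.e. Hence $u_0=U$, $q=1$ and $\KK=\VV$, and the Signorini solution is $w=x_2^2-1$.

Let $M_n(v)$ be the mean of $v\in\VV$ over $E_n$. Below, $C$ denotes constants independent of $n$. If $I$ is one of the intervals of $E_n$, the means of $v$ over $I$ and over $I\cap E_{n+1}$ differ by at most $C\|\nabla v\|_{\LL^2(I\times(0,3^{-n}))}$. This follows by scaling from the trace and Poincar\'e inequalities on the unit square. Averaging over the $2^n$ intervals and using the Cauchy--Schwarz inequality gives $|M_{n+1}(v)-M_n(v)|\le C2^{-n/2}\|v\|$. So the linear forms $M_n$ are uniformly bounded on $\VV$.

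Take $t=3^{-n}$ and suppose that $w_t:=(u_t-u_0)/t$ tends to $w$. Then $M_n(w_t)\to-1$. On the other hand, the derivation of~\eqref{key} is valid for any $z_t\in\VV$, and with $z_t=0$ it gives
$$
\frac{2}{t^2}\int_{\GT}\max(0,-\varphi-tw_t)=\Psi_t(w_t)\le\dual{p_t}{w_t}\le C .
$$
Moreover $\varphi\le Ct^2$ on $E_n$, because $\varphi=\varphi'=0$ on $E$. Therefore
$$
-M_n(w_t)\le Ct+\frac{Ct}{|E_n|}=C(3^{-n}+2^{-n})\longrightarrow0,
$$
a contradiction. The conclusion of Theorem~\ref{main} thus fails for these data, and so does Hypothesis~\ref{H4}.

\end{document}
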